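\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}

\title{A Minimax Theorem for Odds Problems with Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an odds problem, independent Bernoulli trials are observed in order, at most $r$ successes are selected online, and the reward is an arbitrary function of which of the last $K$ successes are selected. We study this whole class when the distributions are known only through samples, in the worst case over instances in which at least $K$ successes are certain. We show that it is governed by one explicit dynamic program, with value $G_m$. For every fixed objective, the optimal guarantee with $m$ samples per trial is $G_m-o(1/m)$, which is within $O(1/m)$ of the guarantee under complete information. If the sample sizes are independent and geometric with mean $m$, the optimal guarantee is exactly $G_m$, and no other common distribution with this mean does better. With exactly $m$ samples, the guarantee equals $G_m$ for stopping on the $k$th last success, for stopping in any window of ranks, and for catching the last success with $r\le m+1$ stops, although not for every objective.
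\end{abstract}

\section{Introduction}
A driver on a long mountain road wants to refuel shortly before the pass, but learns whether a station is open only on reaching it. She may insist on the last open station, or be content with one of the last three, or have time for two stops. All she knows about the stations is which of them were open on a few earlier trips. How much are these records worth?

When the trials are independent and their success probabilities are known, such questions are answered by Bruss's odds theorem and its extensions. The last success can be selected with probability at least $1/e$ whenever the sum of the odds is at least one~\cite{B00,B03}. Optimal policies and tight bounds were later found for the $k$th last success~\cite{BP00}, for any of the last $k$ successes~\cite{T10}, for a window of ranks~\cite{MA17}, and for catching the last success with several stops~\cite{AKM10,MA16}.

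Yoshinaga and Kawase~\cite{YK23} replaced knowledge of the probabilities by $m$ samples of each trial. For the original objective, their results and an upper bound of Nuti and Vondr\'ak give the following.

\begin{thm}[\cite{NV23,YK23}]
Consider the last success problem on instances in which a success is certain. The optimal guarantee with one sample per trial is $1/4$. With $m$ samples per trial, it is less than $1/e$ and at least $1/e-O(m^{-1/4})$.
\end{thm}

The policies behind this theorem estimate a single threshold, and their analysis is specific to the last success. In this paper we determine the value of samples for every reward that depends on the ranks of the selected successes among the last $K$, with any fixed number of stops. The reward need not be monotone or unimodal, and the optimal policy need not use thresholds.

\paragraph*{Our Contributions}
All guarantees below are worst-case over instances with at least $K$ certain successes, and none depends on the number of trials. Let $V_m$ be the optimal guarantee with $m$ samples per trial, and let $V_\infty$ be the one with complete information. To each objective we attach a dynamic program, the \emph{level game}, with value $G_m$. We prove that, for every fixed objective,
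\[
 G_m-O(m^{-13/12}\log m)\ \le\ V_m\ \le\ G_m\ \le\ V_\infty\ \le\ G_m+O(1/m)
\]
(Theorems~\ref{thm:upper}, \ref{thm:full} and~\ref{thm:fixed}). Thus $O(1/\epsilon)$ samples per trial suffice to come within $\epsilon$ of complete information, and the level game gives the loss $V_\infty-V_m$ up to $o(1/m)$. The same chain identifies the tight complete-information bound of every objective as $\lim_m G_m$.

The error term disappears if $m$ is the \emph{average} number of samples. With independent geometric sample sizes of any real mean $m>0$, the optimal guarantee is exactly $G_m$ for every objective. No other common distribution with mean $m$ is better (Theorem~\ref{thm:geo}).

For the classical objectives we also obtain exact answers with exactly $m$ samples. We have $V_m=G_m$ for every window of ranks and every $m$ (Theorem~\ref{thm:window}). For the $k$th last success this gives
\[
 V_m=\binom{(m+1)k}{k}\frac{m^{mk+1}}{(m+1)^{(m+1)k+1}}
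 =\frac{k^ke^{-k}}{k!}\Big(1-\frac1{2m}+O(m^{-2})\Big),
\]
so the general rate $1/m$ cannot be improved. For catching the last success with $r$ stops, we have $V_m=G_m$ if $r\le m+1$, and $V_m\ge G_m-e^{-m}$ for all $r$ (Theorem~\ref{thm:multi}). On the other hand, some objective has $V_1<G_1$ (Proposition~\ref{prop:gap}). Randomizing the number of samples can therefore be strictly beneficial.

Our main method is to use the samples as a random clock. The clock is designed so that the law of the policy's internal state at each reading is the same, or nearly the same, for all instances. One optimal strategy for the level game then serves every instance.

\subsection{Related work}
Besides~\cite{NV23,YK23}, the closest work is that of Correa et al.~\cite{CCFOT21}. They study an adversarial-order secretary problem in which each value is revealed in advance with probability $p$, and prove that the optimal guarantee is $kp^k(1-p)$ with $k=\lfloor 1/(1-p)\rfloor$. At $p=m/(m+1)$ this is our $G_m$ for the last success. The level game extends their ``last zero problem'' to general objectives. Our upper bound shares two ideas with theirs: a Ramsey reduction to ordinal policies, which goes back to Moran, Snir and Manber~\cite{MSM85}, and averaging over the size of the instance. In their model each element is independently a sample. In ours a trial may produce several sample successes but at most one real success, and this dependence is the obstacle in the lower bounds.

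With known probabilities, Matsui and Ano~\cite{MA16} reduce the multiple stopping problem to its Poisson limit by subdividing trials, and Ano~\cite{A26} gives a proof by Poisson embedding. Subdivision can turn one success into several, which changes the reward of a general objective. Our geometric clock preserves all ranks. It is related to the time-rescaling theorem for point processes (see~\cite{HPB10} for a discrete version), but does not require the probabilities. We also use the familiar device of conditioning on the pooled samples and outcomes~\cite{RWW20}.

Identically distributed trials with an unknown parameter and no samples are studied in~\cite{BL09,P26}. For samples in prophet inequalities and in random-order secretary problems, see~\cite{CZ24,L26,RWW20}.

\section{Preliminaries}
\subsection{Model}
Write $[n]=\{1,\dots,n\}$. Independent Bernoulli trials $X_1,\dots,X_n$ with $\Pr[X_i=1]=p_i$ are observed in order. The \emph{rank} of a success is one plus the number of later successes. An \emph{objective} consists of integers $K\ge1$ and $r\ge0$ and a function $f\colon 2^{[K]}\to[0,1]$. A policy, which may be randomized and knows $n$, must select or skip each success on arrival, and may select at most $r$ of them. If $A$ is the set of ranks of the selected successes, the reward is $f(A\cap[K])$.

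Some assumption must exclude instances without successes. We call an instance \emph{admissible} if at least $K$ of the $p_i$ equal one. For $K=1$, this is the case of an infinite sum of odds in~\cite{YK23}. The \emph{guarantee} of a policy is the infimum of its expected reward over admissible instances. On any other instance, the policies constructed below lose at most an additional $\Pr[\sum_iX_i<K]$.

Let $V_m$ be the supremum of the guarantees of policies that receive $m$ independent samples of each trial in advance. More generally, let $\mu$ be a distribution on the nonnegative integers. We define $V^\mu$ in the same way when the sample sizes are drawn independently from $\mu$. We define $V_\infty$ in the same way for policies that know $p_1,\dots,p_n$.

Throughout, $m>0$ is the mean sample size, and
\[
 d=m+1,\qquad \rho=m/d.
\]
We write $\Geo(\lambda)$ for the geometric law on $\{0,1,\dots\}$ with mean $\lambda\ge0$, whose masses are $g_y(\lambda)=\lambda^y/(1+\lambda)^{y+1}$. An unmarked norm is the $\ell_1$ norm.

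\subsection{The level game}
A \emph{state} is a pair $\sigma=(\ell,B)$. Here $\ell\in\{0,\dots,r\}$ is the remaining budget, and $B\subseteq[K]$ lists the current ranks of the selected successes. Its reward is $f(B)$, and the initial state is $\sigma_0=(r,\emptyset)$. Put $B^+=(B+1)\cap[K]$. Skipping a success leads to $(\ell,B^+)$. Selecting it, which requires $\ell\ge1$, leads to $(\ell-1,B^+\cup\{1\})$. We write $\sigma\to\sigma'$ for either move.

In the \emph{level game}, the player always sees the current level, a nonnegative integer. At each step the level drops by one with probability $\rho$, and otherwise a success arrives. The game ends at level $0$. The optimal value $W_j(\sigma)$ from level $j$ is the unique solution of
\begin{equation}\label{eq:dp}
 W_0(\ell,B)=f(B),\qquad
 W_j(\sigma)=\rho W_{j-1}(\sigma)+\frac1d\max_{\sigma\to\sigma'}W_j(\sigma').
\end{equation}
Skipping fixes $\sigma_0$, so $W_j(\sigma_0)$ is nondecreasing in $j$. We define
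\[
 G_m=\lim_{j\to\infty}W_j(\sigma_0).
\]
The number $N_j$ of successes in $j$ levels satisfies $\Pr[N_j=k]=\binom{j+k-1}{k}\rho^jd^{-k}$. By~\eqref{eq:dp}, $\max_\sigma W_j(\sigma)$ is nonincreasing in $j$. A player starting from $\sigma_0$ can imitate a player starting from any other state, and the initial set $B$ is forgotten after $K$ successes. Hence
\begin{equation}\label{eq:sandwich}
 W_j(\sigma_0)\le G_m\le\max_\sigma W_j(\sigma)\le W_j(\sigma_0)+\Pr[N_j<K].
\end{equation}

\subsection{An upper bound}
When successes are rare, one plus the number of sample successes still ahead plays the role of the level. We show that an adversary can make all other information useless.

\begin{thm}\label{thm:upper}
For every objective and every $\mu$ with mean $m\in(0,\infty)$, we have $V^\mu\le G_m$. In particular, $V_m\le G_m$ for every positive integer $m$.
\end{thm}
\begin{proof}
Fix a policy with guarantee $v$. For $I=\{i_1<\dots<i_t\}\subseteq[n]\setminus[K]$ and a word $w\in\{\sR,\sS\}^t$, define a random \emph{planted input} as follows.
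\begin{itemize}
\item All samples and outcomes of the first $K$ trials are successes.
\item If $w_k=\sR$, then $X_{i_k}=1$.
\item If $w_k=\sS$, then trial $i_k$ has $M$ samples with probability $M\mu(M)/m$, and a uniformly chosen one of them is a success.
\item All other sample sizes have law $\mu$, all sizes are independent, and all other samples and outcomes are failures.
\end{itemize}
Let $Q_{I,w}$ be the law of the sequence of decisions that the policy makes at the successes. These laws are \emph{consistent}: deleting all letters $\sR$ after the $k$th one, together with their positions, yields the marginal law of the first $K+k$ decisions. Indeed, the deletion changes neither the law of the samples nor the outcomes seen up to that time.

Given $L$, color each $I$ with $|I|\le L$ by all the probabilities in the laws $Q_{I,w}$, rounded down to multiples of $1/L$. By the hypergraph Ramsey theorem, for large $n$ there is a set $H_L$ of size $L$ whose subsets of equal size have equal colors. Pass to a subsequence of $L$ along which, for every $w$, the laws $Q_{I,w}$ with $I\subseteq H_L$ converge to a law $Q_w$. The limits are consistent. Let $\mathrm{val}(w)$ be the expected reward under $Q_w$.

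Fix $\theta>0$. Consider the instance with $p_i=1$ on $[K]$, $p_i=p:=\theta/(dL)$ on $H_L$, and $p_i=0$ elsewhere. Compare its input with the planted input in which $t\sim\Poi(\theta)$, $I$ is a uniform $t$-subset of $H_L$, and each letter is independently $\sS$ with probability $\rho$. The event $t>L$ is negligible. On a planted configuration, the likelihood ratio of the true input to the planted one is
\[
 e^\theta(1-p)^{D-t}\,\frac{L(L-1)\cdots(L-t+1)}{L^t},
\]
where $D$ is the total number of samples and outcomes of the trials in $H_L$. Under the planted law, $D/L\to d$ in probability, so this ratio tends to one in probability. The total variation distance therefore tends to zero. If $w$ has $s(w)$ letters $\sS$ and $k(w)$ letters $\sR$, we obtain
\begin{equation}\label{eq:poisson}
 v\le\sum_w \frac{e^{-\theta}\theta^{|w|}}{|w|!}\,\rho^{s(w)}d^{-k(w)}\,\mathrm{val}(w)
 \qquad\text{for every }\theta>0.
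\end{equation}

The words with $s(w)=s$ describe the paths of the level game from level $s+1$, with the final drop omitted. The path $w$ has probability $\rho^{s+1}d^{-k(w)}$. By consistency, the laws $Q_w$ define an online strategy for this game, whose initial state is set by the first $K$ decisions. Thus
\[
 \sum_{w:\,s(w)=s}\rho^sd^{-k(w)}\,\mathrm{val}(w)\le\rho^{-1}\max_\sigma W_{s+1}(\sigma).
\]
Integrate~\eqref{eq:poisson} over $\theta\in[0,\Lambda]$. Each factor $e^{-\theta}\theta^t/t!$ has integral at most one, and $s(w)$ has law $\Poi(\rho\theta)$. For every $\epsilon>0$, it follows that
\[
 v\Lambda\le\rho^{-1}\sum_{s\le(1+\epsilon)\rho\Lambda}\max_\sigma W_{s+1}(\sigma)
 +\Lambda\Pr[\Poi(\rho\Lambda)>(1+\epsilon)\rho\Lambda].
\]
Divide by $\Lambda$ and let $\Lambda\to\infty$. By~\eqref{eq:sandwich}, $v\le(1+\epsilon)G_m$.
\end{proof}

\section{Random sample size model}
\subsection{Simulating the level game}
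Fix a horizon $J$. For $1\le j\le J$, let $P_j$ be the $0$--$1$ transition matrix of the optimal move in~\eqref{eq:dp}, with ties resolved by skipping. For $j>J$, let $P_j$ always skip. Let the row vector $\nu_j$ be the law of the state on leaving level $j$, when this strategy starts from $\sigma_0$ at a high level. Then $\nu_j$ is the point mass at $\sigma_0$ for $j>J$, and the expected reward under $\nu_1$ is $W_J(\sigma_0)$. Since $\nu_j=\rho\nu_{j+1}\sum_{k\ge0}(P_j/d)^k$, for every $j\ge1$ we have
\begin{equation}\label{eq:forward}
 \nu_j=\rho\nu_{j+1}+\tfrac1d\,\nu_jP_j,
 \qquad\text{equivalently}\qquad
 \nu_jP_j=\nu_j-m(\nu_{j+1}-\nu_j).
\end{equation}

From now on we number the trials \emph{backward}, so that trial $1$ is observed last. As in~\cite{YK23}, we place virtual trials with success probability one before the real ones. We use infinitely many, numbered $n+1,n+2,\dots$, and the policy simulates them itself. If there are at least $K$ real successes, all virtual successes have rank greater than $K$.

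A \emph{level policy} works as follows. Using only the samples of trial $i$ and fresh randomness, it assigns that trial an integer \emph{length} $a_i\ge0$. The \emph{level} of trial $i$ is
\[
 j_i=1+a_1+\dots+a_{i-1}.
\]
In all our constructions the virtual trials ensure that $j_i\to\infty$ almost surely. The policy starts from $\sigma_0$ and ignores trials of level greater than $J$. At a success in any other trial $i$, it draws an integer \emph{offset} $x_i\ge0$ and moves according to $P_{j_i+x_i}$. More generally, we allow any random update of the recorded state that depends only on that state, on $j_i$ and $a_i$, and on the samples of trial $i$.

Suppose that trial $i$ has level $j$ and that, given its samples, length and outcome, the state before it is drawn from $\nu_{j+a_i}$. Let $\tilde\nu_{i,j}$ be the resulting unconditional law of the state after the trial. The \emph{local error} is $\varepsilon_i(j)=\|\tilde\nu_{i,j}-\nu_j\|$. A Lindeberg-type replacement argument shows that local errors add up.

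\begin{lemma}\label{lem:hybrid}
The expected reward of the final state of a level policy differs from $W_J(\sigma_0)$ by at most $\sum_{i\ge1}\E[\varepsilon_i(j_i)\one\{j_i\le J\}]$.
\end{lemma}
\begin{proof}
Let $h_i$ be the expected reward when we draw a state from $\nu_{j_i}$ and then run the policy on trials $i-1,\dots,1$. We have $h_1=W_J(\sigma_0)$. This experiment agrees with the policy when $j_i>J$, so $h_i$ converges to the expected reward of the final state. Now condition on the samples, lengths and outcomes of trials $1,\dots,i-1$. The states entering trial $i-1$ in the experiments for $h_i$ and $h_{i+1}$ have laws $\nu_{j_i}$ and $\tilde\nu_{i,j_i}$. If $j_i>J$, both states are $\sigma_0$. Hence $|h_{i+1}-h_i|\le\E[\varepsilon_i(j_i)\one\{j_i\le J\}]$.
\end{proof}

\subsection{Geometric sample sizes}
Since $(1+\lambda)g_0=1$ and $(1+\lambda)g_{y+1}=\lambda g_y$, every bounded sequence $(u_y)$ satisfies
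\begin{equation}\label{eq:geo}
 \E[(1+\lambda)u_y-\lambda u_{y+1}]=u_0\qquad\text{for }y\sim\Geo(\lambda).
\end{equation}

\begin{thm}\label{thm:geo}
For every objective and every real $m>0$, the maximum of $V^\mu$ over distributions $\mu$ with mean $m$ is $G_m$. It is attained by $\mu=\Geo(m)$.
\end{thm}
\begin{proof}
Let both the length $a$ and the offset of a trial be the number of its successful samples. If the trial has success probability $p$ and $\Geo(m)$ samples, then $a\sim\Geo(\lambda)$ with $\lambda=mp$. By~\eqref{eq:forward} and~\eqref{eq:geo},
\begin{equation}\label{eq:exact}
 \E[(1-p)\nu_{j+a}+p\,\nu_{j+a}P_{j+a}]
 =\E[(1+\lambda)\nu_{j+a}-\lambda\nu_{j+a+1}]=\nu_j.
\end{equation}
All local errors vanish, so the expected reward is exactly $W_J(\sigma_0)$ on every admissible instance. Let $J\to\infty$ and apply Theorem~\ref{thm:upper}.
\end{proof}

We can now compare the level game with complete information.

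\begin{thm}\label{thm:full}
For every objective there is a constant $C$ such that $G_m\le V_\infty\le G_m+C/m$ for all positive integers $m$.
\end{thm}
\begin{proof}
A policy that knows the probabilities can generate its own samples. Hence $G_m\le V_\infty$ by Theorem~\ref{thm:geo}.

Let $\gamma_\ell$ be the value of $V_\infty$ with budget $\ell$. Replacing $r$ by the least $\ell$ with $\gamma_\ell=\gamma_r$ preserves $V_\infty$ and does not increase $G_m$. Budget zero is trivial, so we may assume that $\delta:=\gamma_r-\gamma_{r-1}>0$.

Let $U_j(\sigma)$ be the optimal reward from $\sigma$ when $j$ trials with known success probability $1/d$ remain. It satisfies~\eqref{eq:dp} with $U_{j-1}$ inside the maximum. Since $\|W_j-W_{j-1}\|_\infty\le1/d$, induction gives $\|U_j-W_j\|_\infty\le j/d^2$. Put $\beta_j=\Pr[\Bin(j,1/d)<K]$. Placing $K$ certain successes before these trials and arguing as in~\eqref{eq:sandwich}, we get
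\begin{equation}\label{eq:gamma}
 \gamma_r\le\max_\sigma U_j(\sigma)\le U_j(\sigma_0)+\beta_j.
\end{equation}
By Chebyshev's inequality, there is an integer $T$, independent of $m$, with $\beta_{Td}\le\delta/4$. For $j\ge Td$ we then have $U_j(\sigma_0)\ge\gamma_r-\delta/4$. The argument for~\eqref{eq:sandwich} with budget $r-1$ also gives
\[
 U_j(r-1,\{1\})\le U_{Td}(r-1,\emptyset)+\frac\delta4
 \le W_{Td}(r-1,\emptyset)+\frac Td+\frac\delta4
 \le\gamma_{r-1}+\frac Td+\frac\delta4.
\]
If $d>2T/\delta$, skipping is therefore optimal in state $\sigma_0$ whenever at least $Td$ trials remain. So $U_j(\sigma_0)=U_{Td}(\sigma_0)$ for all $j\ge Td$. Letting $j\to\infty$ in~\eqref{eq:gamma} yields $\gamma_r\le U_{Td}(\sigma_0)\le G_m+T/d$. The finitely many remaining $m$ are absorbed into $C$.
\end{proof}

\section{Fixed sample size model}
In this section every trial has exactly $m$ samples. For a given trial, let $X$ be its outcome and let $S\sim\Bin(m,p)$ be the number of its successful samples. By exchangeability,
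\begin{equation}\label{eq:pool}
 \Pr[X=1\mid S+X=c]=c/d.
\end{equation}

\subsection{General objectives}
\begin{thm}\label{thm:fixed}
For every objective, $G_m-O(m^{-13/12}\log m)\le V_m\le G_m$ as $m\to\infty$. The implied constant depends only on $K$ and $r$.
\end{thm}

We approximate the geometric clock in two ways, one for small $S$ and one for large $S$. The first requires that the optimal move rarely changes with the level.

\begin{lemma}\label{lem:switch}
The number of $j$ with $P_j\ne P_{j+1}$ is bounded by a function of $K$ and $r$.
\end{lemma}
\begin{proof}
In this proof, ``bounded'' means bounded in terms of $K$ and $r$. The horizon adds at most one change, so we ignore it. Call a sequence \emph{tame} if its index set splits into a bounded number of intervals, on each of which it has the form $\alpha+\rho^jQ(j)$ for a polynomial $Q$ of bounded degree. As a function of a real variable, such an expression is constant or has at most $\deg Q$ critical points. Hence a tame sequence has boundedly many monotone pieces and sign changes, and differences and maxima of two tame sequences are tame. Moreover, if $u_j=\alpha+\rho^jQ(j)$ and $w_j=\rho w_{j-1}+u_j/d$ on an interval, then $\rho^{-j}(w_j-\alpha)$ is a polynomial of degree at most $\deg Q+1$ there.

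We show that each sequence $w_j=W_j(\ell,B)$ is tame and that the optimal move from $(\ell,B)$ changes boundedly often. We use induction on $\ell$ and, for fixed $\ell$, downward induction on $\min B$, with $\min\emptyset=K+1$. If $B\ne\emptyset$, all successor states have already been treated, and the claim follows from~\eqref{eq:dp} and the preceding paragraph. The state $(0,\emptyset)$ has constant value.

For $(\ell,\emptyset)$ with $\ell\ge1$, let $u_j=W_j(\ell-1,\{1\})$. Equation~\eqref{eq:dp} becomes
\begin{equation}\label{eq:idle}
 w_j=w_{j-1}+(u_j-w_{j-1})^+/d,
\end{equation}
and the player selects exactly when $u_j>w_{j-1}$. On an interval where $u$ is nondecreasing, selecting at $j$ gives $w_j<u_j\le u_{j+1}$, so the player also selects at $j+1$. On an interval where $u$ is nonincreasing, skipping at $j$ likewise implies skipping at $j+1$. Thus the move changes at most once in each monotone piece of $u$, and $w$ is tame.
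\end{proof}

\paragraph*{Rule A}
Given $S=s$, choose the length $a$ and the offset $x$ as follows. If $s=0$, put $a=x=0$. Otherwise draw independent $a\sim1+\Geo(s-1)$ and $z\sim1+\Geo(s)$, and put
\[
 x=\begin{cases}
 0&\text{with probability }1/(s+1),\\
 a+z&\text{with probability }s/(s+1)^2,\\
 a&\text{otherwise.}
 \end{cases}
\]
Conditionally on $x\ne0$, the generating function of $x$ is
\[
 \frac{t}{s-(s-1)t}\Big(\frac s{s+1}+\frac1{s+1}\cdot\frac t{s+1-st}\Big)=\frac t{s+1-st}.
\]
Hence $x\sim\Geo(s)$. Using $\E a^2\le2s^2$ and $\E z^2\le2(s+1)^2$, we also get
\begin{equation}\label{eq:moments}
 \E[a-x]=0,\quad \E|a-x|\le2,\quad
 \E[|a-x|\max(a,x)]\le5s,\quad \Pr[a\ne x]\le\tfrac2{s+1}.
\end{equation}
Let $b(j)$ be the smaller of $m$ and $\inf\{y\ge1:P_{j+y}\ne P_j\}$.

\begin{lemma}\label{lem:A}
Under Rule A, a trial with $\lambda=mp$ at level $j$ has local error at most
\[
 \frac{4\lambda}{m^2}\min\Big\{2,\frac{5\lambda}{b(j)}\Big\}.
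\]
\end{lemma}
\begin{proof}
We first claim that
\begin{equation}\label{eq:Aidentity}
 \E[(1-X)\nu_{j+a}+X\nu_{j+x}P_{j+x}]=\nu_j.
\end{equation}
Condition on $S+X=c$. The case $c=0$ is immediate. For $c\ge1$, let $y\sim\Geo(c-1)$. If $X=0$, then $a$ has the law of $y+1$. If $X=1$, then $x$ has the law of $y$. By~\eqref{eq:pool}, \eqref{eq:forward} and~\eqref{eq:geo}, the conditional expectation is
\[
 \E\big[(1-\tfrac cd)\nu_{j+y+1}+\tfrac cd(d\nu_{j+y}-m\nu_{j+y+1})\big]
 =\E[c\nu_{j+y}-(c-1)\nu_{j+y+1}]=\nu_j.
\]

The law of the state after the trial is $\E[(1-X)\nu_{j+a}+X\nu_{j+a}P_{j+x}]$. By~\eqref{eq:Aidentity}, the local error is therefore
\[
 p\,\big\|\E[(\nu_{j+a}-\nu_{j+x})P_{j+x}]\big\|.
\]
Put $\Delta_j=\nu_{j+1}-\nu_j=\nu_j(I-P_j)/m$, so that $\|\Delta_j\|\le2/m$. Let $M=\max(a,x)$. For $0\le y\le M$,
\[
 \|\Delta_{j+y}P_{j+x}-\Delta_jP_j\|\le\frac4m\min\Big\{1,\frac M{b(j)}\Big\}.
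\]
This is immediate if $M\ge b(j)$. Otherwise all the matrices involved equal $P_j$, and the left-hand side is at most $\frac2m\|\nu_{j+y}-\nu_j\|\le4M/m^2$. Summing over $y$ between $a$ and $x$ shows that $(\nu_{j+a}-\nu_{j+x})P_{j+x}$ differs from $(a-x)\Delta_jP_j$ by at most $\frac4m|a-x|\min\{1,M/b(j)\}$. The lemma follows from~\eqref{eq:moments} and $\E S=\lambda$.
\end{proof}

This bound is too weak when $\lambda$ is of order $m$. In that range $\lambda$ can be estimated accurately, and we use the standard second-order bias correction of a plug-in estimator. For the rest of this subsection $m$ is large, and
\[
 J=\lceil6m\ln m\rceil,\qquad h=m^{5/6}.
\]

\paragraph*{Rule B}
Let $g(s)=(g_y(s))_{y\ge0}$, and define the signed sequence
\[
 \hat g(s)=g(s)-\tfrac12s(1-s/m)\,g''(s),
\]
whose entries sum to one. Given $S=s\ge h$, put $a=x=y$ with probability $\hat g_y(s)$ for each $y<J$. With the remaining probability, put $a=x=J$.

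We check that these are probabilities. For $\lambda\ge1$ and $1\le k\le3$, the $k$th derivative of $\log g_y(\lambda)$ is $O(\lambda^{-k}(1+y/\lambda))$. Hence
\begin{equation}\label{eq:deriv}
 |g_y^{(k)}(\lambda)|=O\big(\lambda^{-k}(1+y/\lambda)^k\big)\,g_y(\lambda),
 \qquad \|g^{(k)}(\lambda)\|=O(\lambda^{-k}).
\end{equation}
The first estimate, with $y=J$, also holds for the tail $\sum_{y\ge J}g_y(\lambda)=(\lambda/(1+\lambda))^J$ in place of $g_y(\lambda)$. So the correction multiplies each of the $J+1$ masses by $1+O(J^2/h^3)=1+o(1)$.

Let $\chi$ equal $0$ on $[0,h]$, equal $1$ on $[2h,\infty)$, and be linear in between. The \emph{combined policy} uses Rule B with probability $\chi(S)$ and Rule A otherwise, independently for each trial.

\begin{lemma}\label{lem:combined}
Under the combined policy, a trial with $\lambda=mp$ at level $j$ has local error at most
\[
 \one\{\lambda\le2h\}\,\frac{4\lambda}{m^2}\min\Big\{2,\frac{10h}{b(j)}\Big\}+O(\lambda h^{-5/2}).
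\]
\end{lemma}
\begin{proof}
If $\lambda<h/2$, Rule B is used with probability at most
\[
 \E[S\one\{S>h\}]=\lambda\Pr[1+\Bin(m-1,p)>h]\le\lambda e^{-\Omega(h)},
\]
and Lemma~\ref{lem:A} gives the claim.

Suppose that $\lambda\ge h/2$. Let $\Phi_A(s)$ be the law of the state after the trial under Rule A, given $S=s$. For $0\le s\le m$, define
\[
 \Phi_B(s)=\sum_{y\ge0}\hat g_y(s)\big[(1-p)\nu_{j+y}+p\,\nu_{j+y}P_{j+y}\big].
\]
The bracket is constant for $y\ge J$, so for $s\ge h$ this is the corresponding law under Rule B. By~\eqref{eq:moments} and~\eqref{eq:deriv}, $\|\Phi_B(s)-\Phi_A(s)\|=O(1/(s+1))$.

For $s\ge\lambda/2$, Taylor's theorem and~\eqref{eq:deriv} give, in the $\ell_1$ norm,
\[
 \hat g(s)=g(\lambda)+(s-\lambda)g'(\lambda)
 +\tfrac12\big[(s-\lambda)^2-\operatorname{Var}S\big]g''(\lambda)
 +O\Big(\frac{|s-\lambda|^3}{\lambda^3}+\frac{|s-\lambda|}{\lambda^2}\Big).
\]
The event $S<\lambda/2$ has probability at most $e^{-\lambda/8}$, and on it all the displayed terms are $O(1)$. Therefore $\|\E\hat g(S)-g(\lambda)\|=O(\lambda^{-3/2})$. By~\eqref{eq:exact}, $\|\E\Phi_B(S)-\nu_j\|=O(h^{-3/2})$.

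Under the combined policy, the law of the state after the trial is
\[
 (1-\chi(\lambda))\,\E\Phi_A(S)+\chi(\lambda)\,\E\Phi_B(S)
 +\E\big[(\chi(S)-\chi(\lambda))(\Phi_B(S)-\Phi_A(S))\big].
\]
Since $\chi$ is $(1/h)$-Lipschitz, the last term has norm $O(h^{-1})\,\E[|S-\lambda|/(S+1)]=O(h^{-3/2})$. Apply Lemma~\ref{lem:A} to the first term, and note that $h^{-3/2}\le2\lambda h^{-5/2}$.
\end{proof}

\begin{lemma}\label{lem:occupation}
Let $\lambda_i=mp_i$. Under the combined policy, every interval $I$ of $L\le J$ levels satisfies $\sum_i\min\{\lambda_i,L\}\Pr[j_i\in I]\le36L$.
\end{lemma}
\begin{proof}
Under either rule, $\Pr[a\ge s/2\mid S=s]\ge1/3$. Hence $\E\min\{a,L\}\ge\frac16\E\min\{S,L\}$. By size-biasing and Jensen's inequality,
\[
 \E\min\{S,L\}\ge\E\frac{SL}{S+L}
 =\lambda\,\E\frac L{1+\Bin(m-1,p)+L}
 \ge\frac{\lambda L}{1+\lambda+L}\ge\frac{\min\{\lambda,L\}}3.
\]
On the other hand, $\sum_i\min\{a_i,L\}\one\{j_i\in I\}\le2L$ always holds. Take expectations, using the independence of $a_i$ and $j_i$.
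\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound,~\eqref{eq:sandwich} gives
\[
 G_m-W_J(\sigma_0)\le\Pr[N_J<K]\le2^K\,\E2^{-N_J}=2^K\big(1+\tfrac1{2m}\big)^{-J}\le2^Km^{-2}.
\]
It remains to insert Lemma~\ref{lem:combined} into Lemma~\ref{lem:hybrid}. Since $\lambda_i\le m\le J$, Lemma~\ref{lem:occupation} gives $\sum_i\lambda_i\Pr[j_i\le J]\le36J$. So the second term of Lemma~\ref{lem:combined} contributes $O(Jh^{-5/2})$.

For the first term, let $L=\lceil m^{11/12}\rceil$, so that $2h\le L<m$. The levels with $b(j)>L$ contribute $O(Jh/(m^2L))$. By Lemma~\ref{lem:switch}, the other levels are covered by a bounded number of intervals of $L$ levels. By Lemma~\ref{lem:occupation}, they contribute $O(L/m^2)$. Each of the three contributions is $O(m^{-13/12}\log m)$.
\end{proof}

\subsection{Stopping in a window of ranks}
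We next remove the error term for the objectives of~\cite{BP00,MA17,T10}. We use two classical facts about a sum $Z$ of at most $t$ independent Bernoulli variables.
\begin{enumerate}
\item[(H)] Let $Z'\sim\Bin(t,\E Z/t)$ and let $c$ be an integer. Then $\Pr[Z\le c]\ge\Pr[Z'\le c]$ if $c\ge\E Z$, and $\Pr[Z\ge c]\ge\Pr[Z'\ge c]$ if $c\le\E Z$ (Hoeffding~\cite[Theorem~4]{H56}).
\item[(S)] Suppose that $\E Z=k-\delta$ for an integer $k$ and $0<\delta<1$, and that every nonzero success probability is at least $\delta$. Then $\Pr[Z=k]\ge\Pr[Z=k-1]$ (Samuels~\cite{S65}; see also~\cite[Theorem~6]{D24}). The cited statement has strict inequalities, and this form follows by continuity.
\end{enumerate}

\begin{thm}\label{thm:window}
Let $r=1$ and $1\le k\le K$. Let the reward be one if a success with rank in $\{k,\dots,K\}$ is selected, and zero otherwise. For every positive integer $m$,
\[
 V_m=G_m=\max_{j\ge1}\Pr[k\le N_j\le K].
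\]
If $k=K$, this value is $\binom{dk}k\rho^{mk+1}d^{-k}$.
\end{thm}
\begin{proof}
We first solve the level game. Put $v_j=\Pr[k\le N_j\le K]$ and $u_j=W_j(0,\{1\})=\Pr[k\le N_j+1\le K]$. Conditioning on the first step gives $v_j=\rho v_{j-1}+u_j/d$, so
\[
 m(v_j-v_{j-1})=u_j-v_j=\Pr[N_j=k-1]-\Pr[N_j=K].
\]
The ratio $\Pr[N_j=K]/\Pr[N_j=k-1]=\prod_{i=k}^K\frac{j+i-1}{id}$ increases with $j$. Let $j^*$ be the largest $j$ for which it is at most one. By~\eqref{eq:idle}, $W_j(\sigma_0)=v_{\min\{j,j^*\}}$, and hence $G_m=v_{j^*}=\max_jv_j$. If $k<K$, evaluating the ratio at $mk+1$ and at $mK+1$ shows that $mk+1\le j^*\le mK$. If $k=K$, the ratio equals one at $mk+1$, so $G_m=v_{mk}=\rho\Pr[\Bin(dk,1/d)=k]$.

Now order the $d$ draws of each trial uniformly at random in advance. List the successful draws of trials $1,2,\dots$, writing $\sS$ for a sample and $\sR$ for an outcome. On observing a success, the policy can tell whether its letter precedes the $j$th $\sS$ in this word. It selects the first success for which this holds. If $N$ letters $\sR$ precede the $j$th $\sS$, the policy wins exactly when $k\le N\le K$.

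Condition on the number of successful draws in every trial. The trials then contribute independent blocks of letters. Each block has at most one $\sR$, and each letter is $\sR$ with probability $1/d$. So the number $Z_t$ of letters $\sR$ among the first $t$ is a sum of at most $t$ independent Bernoulli variables, with $\E Z_t=t/d$.

If $k<K$, take $j=j^*$. Then
\[
 \Pr[k\le N\le K]=\Pr[Z_{j+k-1}\ge k]+\Pr[Z_{j+K}\le K]-1.
\]
The bounds on $j^*$ give $\E Z_{j+k-1}\ge k$ and $\E Z_{j+K}\le K$. By (H), the right-hand side is at least its value for independent letters, which is $v_{j^*}$.

If $k=K$, take $j=mk$. The policy wins exactly when letter $dk$ is $\sS$ and $Z_{dk-1}=k$. Condition on the first event, which has probability $\rho$. Suppose that letter $dk$ is the $i$th letter of its block, where $1\le i\le d$. The preceding letters of this block now contain an $\sR$ with probability $(i-1)/m$. Thus $Z=Z_{dk-1}$ has mean $k-\delta$ with $\delta=(d-i)/(dm)\in[0,1/d]$, and its nonzero success probabilities are at least $1/d$. Add an independent Bernoulli variable $Y$ with mean $\delta$. By (S), or trivially if $\delta=0$, and then by both parts of (H),
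\[
 \Pr[Z=k]\ge\Pr[Z+Y=k]\ge\Pr[\Bin(dk,1/d)=k].
\]
So the policy wins with probability at least $G_m$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

The equality can fail when the winning ranks do not form an interval.

\begin{prop}\label{prop:gap}
There is an objective with $r=1$ for which $V_1<G_1$.
\end{prop}
\begin{proof}
Let $k$ be large, $t=\lceil\ln^2k\rceil$ and $K=k+2t+1$. Give reward one for the ranks $k$ and $K$, and zero otherwise. With $v_j=\Pr[N_j\in\{k,K\}]$ and $u_j=\Pr[N_j+1\in\{k,K\}]$, the preceding calculation gives
\[
 v_j-v_{j-1}=u_j-v_j=\sum_{i\in\{k,K\}}(i+1-j)\,\frac{\Pr[N_j=i]}{j+i-1}.
\]
For $k\le j\le K+1$, the ratio of the two fractions is $1+O(t^2/k)$. The sum is therefore positive for $j\le j^*:=k+t+1$ and negative for $j>j^*$. The optimal strategy selects exactly at the levels up to $j^*$, and $G_1=v_{j^*}=\Theta(k^{-1/2})$. Since there are no ties and $u_j\to0$, there is $\eta\in(0,G_1/2)$ such that every departure from this strategy costs at least $\eta$ in conditional expectation.

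Modify the game so that each of the last $k-1$ levels contains exactly one success. Selecting any of these successes earns nothing. In the modified game, the strategy above earns
\[
 \Pr[N_{t+2}\in\{1,2t+2\}]=e^{-\Omega(t)}<G_1/2.
\]
Consider a strategy that departs from it at a level at least $k$ with probability $q$. Its rewards $A$ and $A'$ in the original and modified games satisfy $A\le G_1-\eta q$ and $A'\le G_1/2+q$. Hence $A+\eta A'\le(1+\eta/2)G_1$. From a sufficiently high starting level, this also holds if the single selection has already been used.

In the proof of Theorem~\ref{thm:upper}, use in addition the instances in which the $k-1$ trials of $H_L$ observed last have success probability one. Until these trials arrive, the policy sees, up to vanishing total variation, the planted input for the word $w\sS^{k-1}$. Its limiting reward is thus that of the same strategies $Q$ in the modified game. Add~\eqref{eq:poisson} to $\eta$ times its analogue for these instances, and integrate over $\theta$ as before. This gives $(1+\eta)V_1\le(1+\eta/2)G_1$.
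\end{proof}

\subsection{Catching the last success with multiple stops}
Finally, we consider the objective of~\cite{AKM10,MA16}, where $K=1$, $f(\{1\})=1$ and $f(\emptyset)=0$. Here the policy may give up part of its budget, and this freedom allows an exact simulation.

\begin{thm}\label{thm:multi}
For catching the last success with $r$ stops, $V_m=G_m$ whenever $r\le m+1$. For all positive integers $r$ and $m$, we have $G_m-e^{-m}\le V_m\le G_m$.
\end{thm}

We begin with the level game. By~\eqref{eq:dp}, $W_j(\ell,\{1\})=W_j(\ell,\emptyset)+\rho^j$. For $\ell\ge1$, put $D_\ell(j)=\rho^{-j}(W_j(\ell,\emptyset)-W_j(\ell-1,\emptyset))$, and let $D_0\equiv1$. A player with budget $\ell\ge1$ selects exactly when $D_\ell(j)<1$. Subtracting the equations~\eqref{eq:dp} for consecutive budgets gives $D_\ell(0)=0$ and
\begin{equation}\label{eq:D}
 D_\ell(j)=D_\ell(j-1)+\frac{\min\{D_{\ell-1}(j),1\}+(D_\ell(j)-1)^+}{d}.
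\end{equation}
By induction, each $D_\ell$ is nonnegative and nondecreasing. So the player selects exactly at the levels up to a threshold $t_\ell$. Put $t_0=0$. Above level $t_{\ell-1}$, the sequence $D_\ell$ grows by at least $1/d$ per level, so $t_\ell\le t_{\ell-1}+m$. In particular, $G_m=W_{rm}(\sigma_0)$.

For example, take $r=2$. Equation~\eqref{eq:D} gives $D_1(d)=1$ and $D_2(d)=(d+1)/(2d)$, after which $D_2$ grows by $1/d$ per level as long as it stays at most one. The theorem then gives $V_1=7/16$, and $V_m=\rho^{m+1}+\rho^{3m/2+1}$ for even $m$. The latter tends to the known bound $e^{-1}+e^{-3/2}$.

Set $J=md$. For $0\le s\le m$, let $a^{(s)}$ be a random variable supported on at most two consecutive nonnegative integers, with
\[
 \E\rho^{-a^{(s)}}=\frac d{d-s}.
\]
This will be the length of a trial with $s$ successful samples.

\begin{lemma}\label{lem:offset}
For each $c\in[d]$, there is a nonnegative integer random variable $x^{(c)}$ such that $\E\rho^{-\min\{x^{(c)},J\}}\le d/(d-c+1)$ and, for all $j\ge1$,
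\[
 \nu_j=\Big(1-\frac cd\Big)\E\nu_{j+a^{(c)}}+\frac cd\,\E\big[\nu_{j+x^{(c)}}P_{j+x^{(c)}}\big].
\]
The first term is omitted if $c=d$.
\end{lemma}
\begin{proof}
For $c\le m$, define $\tau$ by $\Pr[\tau=y]=(1-c/d)\rho^{-y}\Pr[a^{(c)}=y]$. For $c=d$, put $\tau=\infty$. In both cases $\E\rho^\tau=1-c/d$, so $\Pr[x^{(c)}=y]=\rho^y\Pr[\tau>y]/c$ defines a probability law. Iterating~\eqref{eq:forward} gives
\[
 \nu_j=\rho^\tau\nu_{j+\tau}+\frac1d\sum_{0\le y<\tau}\rho^y\nu_{j+y}P_{j+y},
\]
and the identity follows by taking expectations.

If $c=d$, then $\E\rho^{-\min\{x^{(c)},J\}}=J/d+1=d$, as required. If $c\le m$, then $\E\rho^{-x^{(c)}}=\E\tau/c$. Let $\tau'$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $(m-i)/m$ for $0\le i<c$. Then
\[
 \E\rho^{\tau'}=\prod_{i=0}^{c-1}\frac{m-i}{d-i}=1-\frac cd=\E\rho^\tau.
\]
The variable $\tau$ is supported on two consecutive integers. The affine function that agrees with $\rho^y$ at these integers is decreasing, and is at most $\rho^y$ at every integer. It follows that $\E\tau\le\E\tau'$. Finally, since $c\le m$,
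\[
 \E\tau'=c+\sum_{i=0}^{c-1}\frac i{m-i}
 \le c+\frac{c(c-1)}{2(m-c+1)}
 \le c+\frac{c(c-1)}{m-c+2}=\frac{cd}{d-c+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dominate}
For $0\le s\le m$ and $j\ge1$, the budget under $\E\nu_{j+a^{(s)}}$ stochastically dominates the budget under $\E\nu_{j+x^{(s+1)}}$.
\end{lemma}
\begin{proof}
Fix $\ell\in[r]$. Let $F(y)$ and $\pi(y)$ be the probabilities under $\nu_y$ that the budget is at least $\ell$ and exactly $\ell$, respectively. By~\eqref{eq:forward},
\[
 F(y+1)-F(y)=\frac{\pi(y)}m\,\one\{y\le\min(t_\ell,J)\},
 \qquad \pi(y)\ge\rho\,\pi(y+1).
\]
Let $\varphi$ be the piecewise linear function with $\varphi(\rho^{-y})=F(y)$ for $y\ge1$. Its successive slopes are $\rho^y\pi(y)\one\{y\le\min(t_\ell,J)\}$, which are nonnegative and nonincreasing. Thus $\varphi$ is nondecreasing and concave. Since $F$ is constant above $J$, Jensen's inequality and Lemma~\ref{lem:offset} give
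\[
 \E F(j+x^{(s+1)})=\E\varphi\big(\rho^{-j-\min\{x^{(s+1)},J\}}\big)
 \le\varphi\Big(\rho^{-j}\frac d{d-s}\Big)=\E F(j+a^{(s)}).
\]
The last equality holds because $a^{(s)}$ is supported on two consecutive integers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Fix $j$ and $s$. Let $\sigma$ have law $\E\nu_{j+a^{(s)}}$. Let $x$ have the law of $x^{(s+1)}$, and let $\hat\sigma$ have law $\nu_{j+x}$ given $x$. By Lemma~\ref{lem:dominate}, we can couple $\sigma$ with $(x,\hat\sigma)$ so that the budget of $\hat\sigma$ never exceeds that of $\sigma$. This coupling does not depend on the instance.

The policy gives a trial with $s$ successful samples a length distributed as $a^{(s)}$. At a success in such a trial at level $j\le J$, it draws $(x,\hat\sigma)$ from the coupling, conditionally on its current state $\sigma$. If $\sigma$ has probability zero, it takes $(0,\sigma)$. It then replaces its state by $\hat\sigma$ and moves according to $P_{j+x}$.

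The recorded budget never exceeds the true one, so the policy is feasible. Since $K=1$, the recorded set $B$ after each move correctly states whether the latest success was selected. Conditioning on $S+X=c$ and using~\eqref{eq:pool} and Lemma~\ref{lem:offset}, we see that every local error is zero; the case $c=0$ holds because $a^{(0)}=0$. By Lemma~\ref{lem:hybrid}, the policy wins with probability exactly $W_{md}(\sigma_0)$ on every admissible instance.

If $r\le d$, then $W_{md}(\sigma_0)=G_m$. For general $r$,~\eqref{eq:sandwich} gives $G_m-W_{md}(\sigma_0)\le\rho^{md}\le e^{-m}$. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
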